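# Lower Residual, Wrong Phase: Sharp Thresholds for Rollout-Trained Solvers of Bistable Stochastic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Solution-data-free solvers for stochastic partial differential equations (SPDEs), such as BRiSE, are trained by minimizing a pathwise residual along their own rollouts. We prove that over long horizons the global minimizers of this objective can simulate the wrong phase, and we locate the thresholds at which this happens.

We consider a one-dimensional bistable reaction–diffusion equation with Neumann conditions, white or colored additive noise, and a globally Lipschitz drift whose Lipschitz constant lies below the spectral gap of the diffusion. The equation starts in its stable phase, and its metastable well is the flatter one. The results concern the population loss and networks of unrestricted width. They hold as the noise amplitude $\sigma$ and the step $H$ tend to zero, at any spectral resolution.

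The loss has an irreducible part, of a computable size $\rho$, which is smaller in the flatter well. If $\rho$ is not exponentially small in $\sigma^{-2}$, there is an explicit critical horizon of order $1/\rho$. Below it, every near-minimizer is accurate. Above it, every near-minimizer spends almost all of its time in the metastable phase, while the true solution spends almost all of its time in the stable one. On horizons much longer than $1/\rho$, the failure persists until $\rho$ falls below the Arrhenius escape rate of the metastable well, and this exponent is sharp. In contrast, a solver that minimizes the same residual with its incoming state detached is accurate on every horizon, with no relation imposed between $H$ and $\sigma$.

## 1 Introduction

### 1.1 Background and Motivation

Hu, Xu and Li [1] recently introduced BRiSE, a neural exponential integrator for SPDEs with additive noise. It samples the stochastic convolution exactly and lets a network correct the nonlinear forcing on each time interval. Training minimizes the mild-equation residual, with gradients passed through the entire rollout. The same residual selects the final checkpoint, so no reference solution is needed.

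This design assumes that a lower residual indicates a better solver. The error estimate in [1] supports the assumption on a fixed horizon $T$. It carries a factor $Te^{LT}$, where $L$ is a Lipschitz constant of the drift, and so gives no information about long simulations.

Long simulations raise a specific difficulty. A polynomial correction cannot reproduce a rough noise path, so part of the residual cannot be removed. The size of that part depends on the state, and the solver generates its own states. It can therefore lower its loss by moving to a region where the equation is easier to integrate. The move is paid for once, whereas the saving accrues at every later step. We determine when this trade is profitable for a class of bistable SPDEs.

### 1.2 Related Work

**Error estimates for SPDE solvers.** Sampling the stochastic convolution gives high strong orders on fixed horizons [2, 3]. Huang, Ottobre and Simpson [4] prove time-uniform strong bounds for contractive dynamics. Residual-based estimates for neural solvers appear in [1, 5]. These works do not identify the minimizers of a rollout loss over long horizons.

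**Failure modes of learned dynamics.** Fixed points of a deterministic system can trap the optimization of a physics-informed network [6], although the true solution remains the global minimizer. Small score errors can be compatible with incorrect sampling [7]. In our setting, successful optimization forces the incorrect behavior.

Stopping gradients between steps is an established practice [8], compared empirically with full backpropagation in [9]. Brolly [10] proves that supervised mean-square training at long lead times suppresses predictive variance. The distinction between optimizing through a self-generated distribution and optimizing with that distribution frozen comes from performative prediction [11]. The incentive to seek predictable states is known as the dark-room problem [12].

**Metastability and equilibrium selection.** The closest mathematical work is by Arapostathis, Biswas and Borkar [13]. They show how an ergodic control problem with a prescribed running cost selects an equilibrium of a finite-dimensional diffusion with small noise. Here the running cost must be extracted from a numerical residual, the control sees noise within the current step, and the dimension is unbounded. We also treat finite horizons and exponentially small costs.

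The action of a barrier crossing is classical [14, 15]. So is the sensitivity of double wells to very small perturbations [16]. We borrow the subtraction of a strongly damped Ornstein–Uhlenbeck (OU) process from the theory of random attractors [17].

### 1.3 Main Contributions

Under Assumption A below, and as $\sigma,H\to0$, we prove the following for any fixed decoder degree and any finite collection of linear noise features.

- On long horizons, a loss of order $\rho$ splits into a cost for occupying each phase and a cost for steering. The occupation cost depends on the slope of the drift in the well and ignores the depth of the well (Theorem 3.2).
- If $\rho$ is not exponentially small, near-minimizers change from accurate to wrong at an explicit horizon (Theorem 3.3).
- If $\rho T\to\infty$, restoring accuracy by refinement requires an exponentially small step, and we identify the exponent (Theorem 3.4).
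- Detaching the incoming state removes both restrictions (Theorem 3.5).

### 1.4 Organization

Section 2 defines the equation and the solvers. Section 3 states the results, and Section 4 proves them. Section 5 evaluates the thresholds for an Allen–Cahn equation, and Section 6 discusses their scope. Two auxiliary arguments are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Setup

On $(0,1)$ with Neumann boundary conditions, consider
$$
\mathrm du=(\nu u_{xx}+f(u))\,\mathrm dt+\sigma\,\mathrm dW^Q,\qquad u(0)=u_+ . \tag{2.1}
$$
The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Real numbers are identified with constant functions. The operator $\Lambda=-\nu\partial_x^2$ has eigenfunctions $e_0=1$, $e_k=\sqrt2\cos(k\pi x)$ and eigenvalues $\lambda_k=\nu\pi^2k^2$. The noise is
$$
W^Q=\sum_{k\ge0}\sqrt{q_k}\,W_ke_k,\qquad 1=q_0\ge q_1\ge\dots\ge0,
$$
where the $W_k$ are independent Brownian motions generating the filtration $\mathcal F_t$. Space-time white noise is included.

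**Assumption A.**

1. The function $f$ is $C^2$, $f''$ is bounded, $L:=\sup|f'|<\lambda_1$, and $\limsup_{|a|\to\infty}f(a)/a<0$.
2. It has exactly three zeros $u_-<u_\circ<u_+$. Their slopes satisfy $\kappa_\pm:=f'(u_\pm)<0<\kappa_\circ:=f'(u_\circ)$.
3. With $\Phi(a)=-\int_{u_+}^af$ and barrier heights $B_\pm=\Phi(u_\circ)-\Phi(u_\pm)$,
$$
B_-<B_+,\qquad \kappa_-^2<\kappa_+^2 .
$$

Thus $u_+$ is the stable phase, and the metastable phase $u_-$ lies in the flatter well. For every asymmetric bistable cubic, the shallower well is the flatter one (Section 5).

### 2.2 Spectral Rollouts and the Mild Residual

Let $P_K$ project onto $V_K=\operatorname{span}\{e_0,\dots,e_K\}$. Set $F(x)=P_Kf(x)$ and $E_s=e^{-s\Lambda}$. Let $u_K$ be the Galerkin solution of (2.1), and let
$$
z(t)=\sigma\int_0^tE_{t-s}P_K\,\mathrm dW^Q_s .
$$
Put $t_n=nH$, $T=NH$ and $I_n=[t_n,t_{n+1})$. For a path $x$, write $x_n=x(t_n)$, and $\Delta x(t)=x(t)-x_n$ for $t\in I_n$.

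The innovation $Y_n(s)=z(t_n+s)-E_sz_n$, $0\le s\le H$, is independent of $\mathcal F_{t_n}$. The *features* $\chi_n$ are finitely many continuous linear functionals of $Y_n$, the same functionals for every $n$. BRiSE uses $Y_n(H)$ and $\int_0^HY_n$, or a quadrature of this integral.

Fix $M\ge1$. Let $\mathcal P$ be the space of $V_K$-valued polynomials in the local time $s$ that have degree at most $M$ and vanish at $s=0$. A *solver* is a Borel map from the inputs $(v_n,z_n,\chi_n)$ to a correction in $\mathcal P$. Its rollout is $\hat u=v+z$, where
$$
\dot v=-\Lambda v+F(\hat u_n)+p\quad\text{on }I_n,\qquad v(0)=u_+, \tag{2.2}
$$
and $p|_{I_n}$ is the correction chosen at step $n$. This is the decoder of [1]. The choice $p=0$ is exponential Euler, which is also BRiSE at initialization.

In terms of the forcing defect $r=p-\Delta F(\hat u)$, the rollout satisfies
$$
\mathrm d\hat u=(-\Lambda\hat u+F(\hat u)+r)\,\mathrm dt+\sigma P_K\,\mathrm dW^Q,\qquad \hat u(0)=u_+ . \tag{2.3}
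$$

We use two norms on each interval:
$$
\|g\|_n^2=\frac1H\int_{I_n}\|g\|^2\,\mathrm dt,\qquad
|g|_n^2=\frac1{H^3}\int_0^H\Big\|\int_0^sE_{s-s'}g(t_n+s')\,\mathrm ds'\Big\|^2\mathrm ds .
$$
They satisfy $|g|_n\le\|g\|_n$. Write $\langle X\rangle=T^{-1}\int_0^T\mathbb EX(t)\,\mathrm dt$, treating sequences as step functions. The population mild-residual loss of [1] is exactly
$$
\mathcal L=\langle|r|_n^2\rangle .
$$

**Asymptotic convention.** Assumption A holds throughout, and $f,\nu,M$ are fixed. Limits are taken along an arbitrary sequence of problems with $\sigma\to0$ and $H\to0$, at any relative speed. The parameters $K,N,Q$, the features and the solver may vary freely along the sequence.

## 3 Methodology and Main Results

### 3.1 The Residual Floor

Let $\mathcal G_n$ be the $\sigma$-field generated by $\mathcal F_{t_n}$ and $\chi_n$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$ for the norm $|\cdot|_n$. On $I_n$, define
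$$
\Gamma=\mathbb E[\Delta z\mid\mathcal G_n],\qquad \hat p=\Pi\Gamma,\qquad
\rho_n=\mathbb E\big[|\Delta z-\hat p|_n^2\mid\mathcal F_{t_n}\big].
$$
The polynomial $\hat p$ is the best representation of the noise increment available to the decoder. It is a fixed linear function of $(z_n,\chi_n)$. The *residual floor* is
$$
\rho=\lim_{n\to\infty}\mathbb E\rho_n ,
$$
where this limit is taken with all other parameters fixed. It does not depend on $f$ or on the solver.

**Lemma 3.1 (Size of the floor).** *Let $S=\sum_{k\le K,\ \lambda_kH\le1}q_k$. With constants depending only on $\nu$ and $M$,*
$$
\rho\asymp\sigma^2HS,\qquad \mathbb E\|\Delta z(t)\|_{L^4}^4\le C\rho^2,\qquad
\mathbb E|\rho_n-\rho|\le C\rho\,(H^{1/4}+e^{-2\lambda_1t_n}).
$$
*In particular, $C^{-1}\sigma^2H\le\rho\le C\sigma^2\sqrt H$.*

The proof is in Appendix A.1.

Let $\bar u_n$ be the zero of $f$ nearest to $\hat u_n$, with ties broken in a fixed way, and set $\kappa_n=f'(\bar u_n)$. The fractions of time spent nearest to each zero are
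$$
\theta_i=\langle\mathbf 1_{\bar u_n=u_i}\rangle,\qquad i\in\{-,\circ,+\}.
$$
We call $b=p-\kappa_n\hat p$ the *steering* part of the correction.

**Theorem 3.2 (Loss decomposition).** *If $T\to\infty$ and $\mathcal L=O(\rho)$, then $\theta_\circ\to0$ and*
$$
\mathcal L=\rho\,(\theta_+\kappa_+^2+\theta_-\kappa_-^2)+\langle|b|_n^2\rangle+o(\rho). \tag{3.1}
$$

### 3.2 Training Through the Rollout

Let $\mathcal L_*$ be the infimum of the loss over tanh networks with a fixed number of hidden layers, at least one, and arbitrary width. A solver is *rollout-trained* if
$$
\mathcal L\le\mathcal L_*+o(\rho).
$$
Minimizers over any larger class of solvers satisfy this condition as well.

We will show that the true solution satisfies $\langle\|u-u_+\|^2\rangle\to0$ on every horizon. We distinguish two outcomes for a solver.

- It is **accurate** if $\langle\|\hat u-u\|^2\rangle\to0$ and there are random sets $\mathcal T\subset[0,T]$ with
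$$
\langle\mathbf 1_{\mathcal T}\rangle\to1,\qquad \langle\mathbf 1_{\mathcal T}\|\hat u-u_K\|^2\rangle=O(\rho).
$$
Since $\rho=o(\sigma^2)$, such a solver resolves the individual fluctuations of the Galerkin solution at most times.
- It **selects the wrong phase** if $\langle\|\hat u-u_-\|^2\rangle\to0$. Its mean-square error $\langle\|\hat u-u\|^2\rangle$ then tends to $(u_+-u_-)^2$.

Define
$$
\beta=\frac{\sigma^2}2\log\frac1\rho,\qquad \gamma_M=M(M+4),\qquad
\Theta_c=\frac{4B_+}{\gamma_M(\kappa_+^2-\kappa_-^2)} .
$$
The condition $\beta\to0$ holds, for example, whenever $H$ is bounded below by a power of $\sigma$.

**Theorem 3.3 (Critical horizon).** *Suppose that $\beta\to0$.*

1. *If $\limsup\rho T<\Theta_c$, every rollout-trained solver is accurate.*
2. *If $\liminf\rho T>\Theta_c$, every rollout-trained solver selects the wrong phase.*

**Theorem 3.4 (Critical step size).**

1. *If $\liminf\beta>B_-$, every rollout-trained solver is accurate, whatever the horizon.*
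2. *If $\limsup\beta<B_-$ and $\rho T\to\infty$, every rollout-trained solver selects the wrong phase and has $\mathcal L/\rho\to\kappa_-^2$. In this regime, every accurate solver has $\liminf\mathcal L/\rho\ge\kappa_+^2$.*

In the second regime, a comparison of population validation residuals prefers the wrong-phase solver to every accurate one.

### 3.3 Training with Detached States

A solver is *detached* if, at almost every input it encounters, its output minimizes
$$
\mathbb E\big[|r|_n^2\mid v_n,z_n,\chi_n\big]
$$
over $\mathcal P$. Such a solver is optimal when its own inputs are regarded as frozen data. This is the fixed-point condition for training that stops gradients at interval boundaries.

The conditional loss is the same function of input and output for every $n$. It is continuous in the output, and coercive when $LH<1$. Detached solvers therefore exist by measurable selection.

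**Theorem 3.5 (Accuracy of detached solvers).** *Every detached solver is accurate, with no condition on $T$ or $\beta$. The same holds for exponential Euler.*

In the wrong-phase regimes, the untrained network is therefore accurate, and optimizing it through the rollout destroys that accuracy.

## 4 Further Theoretical Analysis

We first rewrite a rollout as a forced gradient flow. We then decompose the loss, give a criterion for remaining in the stable phase, and compute the cost of leaving it.

Constants may depend on $f,\nu,M$ and on auxiliary parameters fixed before taking the limit. They never depend on $\sigma,H,K,T,Q$ or the features. Inequalities are asserted for sufficiently small $\sigma$ and $H$.

### 4.1 Analytical Setting

**Weighted norms.** For $0\le c\le\min\{1,\lambda_1\}$ and $m\ge1$, set
$$
[g]_t^2=\int_0^te^{-c(t-s)}\|g(s)\|^2\,\mathrm ds,\qquad
\mathcal Rg(t)=\int_0^te^{-(\Lambda+m)(t-s)}g(s)\,\mathrm ds .
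$$
Young's inequality in each mode gives
$$
[\mathcal Rg]_t\le2\,[(\Lambda+m)^{-1}g]_t, \tag{4.1}
$$
with constant $1$ when $c=0$. Also, $[g]_t\le e^{1/2}[g]_{t'}$ for $t\le t'\le t+1$. It therefore suffices to estimate these norms at grid times. A supremum over a window of length $\tau$ reduces to $O(1+\tau)$ times.

**Gradient form.** Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz, and let $\Phi_\psi$ be a primitive of $-(f+\psi)$. We take $\psi=0$ and $\Phi_\psi=\Phi$ everywhere except in Lemma 4.7.

Write $y\in V_K$ as $y=a+w$, where $a$ is its spatial mean, and define
$$
U(y)=\Phi_\psi(a)+\tfrac12(w,\Lambda w)+\int_0^1\big(\Phi(a+w)-\Phi(a)\big)\,\mathrm dx .
$$
Then $-\nabla U(y)=-\Lambda y+F(y)+\psi(a)$. The last integral has modulus at most $L\|w\|^2/2$, and $\|F(y)-f(a)\|\le L\|w\|$. Since $L<\lambda_1$,
$$
U(y)-\Phi_\psi(a)\asymp(w,\Lambda w),\qquad
\|\nabla U(y)\|\asymp|f(a)+\psi(a)|+\|\Lambda w\| . \tag{4.2}
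$$

Let $\hat u$ satisfy (2.3) with any defect $r$. This includes $u_K$, for which $r=0$. Let $\hat a$ be the spatial mean of $\hat u$, and put
$$
\zeta(t)=\sigma\int_0^te^{-(\Lambda+m)(t-s)}P_K\,\mathrm dW_s^Q,\qquad
\xi=\mathcal R\big(r-\psi(\hat a)\big),\qquad y=\hat u-\zeta-\xi .
$$
Subtracting the equations gives $y(0)=u_+$ and
$$
\dot y=-\nabla U(y)+g,\qquad
\|g-m(\zeta+\xi)\|\le(L+\operatorname{Lip}\psi)\|\zeta+\xi\| . \tag{4.3}
$$
For every $\alpha\in(0,1)$, it follows that
$$
\frac{\mathrm d}{\mathrm dt}U(y)\le-\alpha\|\nabla U(y)\|^2+\frac{\|g\|^2}{4(1-\alpha)} . \tag{4.4}
$$

Now take $\psi=0$, and let $d(x)$ be the distance from $x$ to $\{u_-,u_\circ,u_+\}$. Assumption A and (4.2) give $U\ge U(u_+)=0$ and $d\le C\|\nabla U\|$. Integrating (4.4) yields
$$
[d(\hat u)]_t\le C([\zeta]_t+[\xi]_t)\qquad(c=0). \tag{4.5}
$$
We also have $\|y\|^2\le C(1+U)$ and $U\le C(1+\|\nabla U\|^2)$. Hence $\dot U\le-2c_*U+C+\|g\|^2/2$ for some $c_*\in(0,\min\{1,\lambda_1\}]$. Multiplying by $e^{ct}$ and integrating gives
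$$
U(y(t))+[y]_t^2\le C(1+[g]_t^2)\qquad(0<c\le c_*). \tag{4.6}
$$

**Gaussian bounds.** Let $X$ be the squared norm of a centered Gaussian vector in a Hilbert space, with covariance of operator norm at most $s$. Diagonalization and Chernoff's bound give, for $s'>s$,
$$
\mathbb P(X>x)\le\exp\Big(\frac{\mathbb EX}{2(s'-s)}-\frac x{2s'}\Big).
$$
Fix $c>0$. For $X=m^2[\zeta]_t^2$, we have $\mathbb EX\le C\sigma^2$. The covariance norm is at most $\sigma^2$, by the unweighted form of (4.1) and $q_k\le1$. Thus, for every $s'>1$,
$$
\mathbb P(m^2[\zeta]_t^2>x)\le C e^{-x/(2s'\sigma^2)} . \tag{4.7}
$$

Call a family $X_t\ge0$ *negligible* if, for all $\varepsilon,R>0$, eventually $\sup_t\mathbb P(X_t>\varepsilon)\le e^{-R/\sigma^2}$. The families $[\Delta z]_t$, $[\Gamma]_t$ and $H[\zeta]_t$ are negligible. Indeed, they are norms of centered Gaussian vectors with second moments $o(\sigma^2)$.

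### 4.2 Decoder Stability

For distinct nonnegative integers $j$, the span of the monomials $s^j$ has an orthogonal basis in $L^2(0,1)$ of Müntz–Legendre polynomials. These have value $1$ at $s=1$ and squared norms $1/(2j+1)$ [18]. Since $\sum_{j=2}^{M+1}(2j+1)=\gamma_M$, Cauchy–Schwarz gives
$$
\Big(\int_0^1p\Big)^2\le\gamma_M\int_0^1\Big(\int_0^sp\Big)^2\mathrm ds,
\qquad p\in\operatorname{span}\{s,\dots,s^M\}. \tag{4.8}
$$
Equality is attained by a polynomial $p_*$ with $\int_0^1p_*=1$.

Write $\mathsf p$ and $\mathsf b$ for the step functions with values $|p|_n$ and $|b|_n$.

**Lemma 4.1.** *Let $b$ be any path that belongs to $\mathcal P$ on each interval. At grid times $t$:*

1. *$[\mathcal Rb]_t\le C[\mathsf b]_t$.*
2. *For fixed $m$, $\ m^2\int_0^T\|\mathcal Rb\|^2\le(\gamma_M+o(1))\,H\sum_n|b|_n^2$, with a deterministic $o(1)$.*
3. *Every rollout satisfies $[\Delta v]_t\le CH\big([F(\hat u)]_t+[\mathsf p]_t+[\Delta z]_t\big)$.*

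*Proof.* Consider one mode, with eigenvalue $\lambda$, and put $\mu=\lambda H$. After rescaling time, $|g|_n$ is the $L^2(0,1)$ norm of $e^{-\mu\,\cdot}*g$. On polynomials of degree at most $M$, the norms $(1+\mu)|g|_n$ depend continuously on $\mu$ and converge to the $L^2$ norm as $\mu\to\infty$. By compactness,
$$
\sup_{I_n}|g|\le C(1+\mu)|g|_n . \tag{4.9}
$$
Part 1 follows from (4.1), because $1+\lambda H\le\lambda+m$.

For part 2, let $X=H\sum_n|b|_n^2$ in the given mode. If $\lambda>H^{-1/2}$, then (4.1) and (4.9) give $m\|\mathcal Rb\|_{L^2}\le Cm\sqrt{HX}$.

Otherwise, write $b=\bar b+\dot\Psi$, where $\bar b$ is the average of $b$ on each interval and $\Psi$ vanishes on the grid. Then $\|\Psi\|_{L^2}\le CH\sqrt X$ and
$$
\mathcal R\dot\Psi=\Psi-(\lambda+m)\mathcal R\Psi . \tag{4.10}
$$
Hence $m\|\mathcal Rb\|_{L^2}\le\|\bar b\|_{L^2}+CmH\sqrt X$. Since $\mu\le\sqrt H$, (4.8) and continuity in $\mu$ give $\|\bar b\|_{L^2}^2\le(\gamma_M+o(1))X$. Summing over the modes proves part 2.

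For part 3, let $G_n$ be the supremum over $I_n$ of the modulus of the given mode of $F(\hat u_n)+p$. If $\lambda=0$, then $|\Delta v|\le HG_n$. Otherwise this mode of $v$ starts at zero, and (2.2) gives
$$
\sup_{I_n}|\Delta v|\le\frac{2H}{1+\mu}\Big(G_n+\sum_{j<n}(1-e^{-\mu})e^{-\mu(n-1-j)}G_j\Big).
$$
Because $c\le\lambda$, the kernel in this sum has bounded total mass even after multiplication by $e^{c(t_n-t_j)/2}$. Apply the discrete Young inequality and (4.9), and sum over the modes. Finally, use $\|F(\hat u_n)\|\le\|F(\hat u)\|+L\|\Delta v\|+L\|\Delta z\|$ and absorb the term $CH[\Delta v]_t$. ∎

For a rollout with $\psi=0$, part 1 gives
$$
[\xi]_t\le C\big([\mathsf p]_t+[\Delta v]_t+[\Delta z]_t\big). \tag{4.11}
$$
Equations (4.5) and (4.6) give $[F(\hat u)]_t\le C(\mathbf 1_{c>0}+[\zeta]_t+[\xi]_t)$ for $0\le c\le c_*$. Substituting into part 3 and absorbing once more, we obtain
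$$
[\Delta v]_t\le CH\big(\mathbf 1_{c>0}+[\zeta]_t+[\mathsf p]_t+[\Delta z]_t\big). \tag{4.12}
$$

**Lemma 4.2 (A priori bounds).** *Suppose that $|p|_n\le C\|\Delta v\|_n+X_n$ with $\langle X_n^2\rangle=O(\rho)$. Then*
$$
\langle\|\Delta v\|^2\rangle=o(\rho),\qquad
\mathcal L+\langle|p|_n^2\rangle+\langle\|\xi\|^2\rangle=O(\rho),\qquad
\langle d(\hat u_n)^2\rangle=O(\sigma^2).
$$
*The hypothesis holds whenever $\mathcal L=O(\rho)$, and hence for every rollout-trained solver.*

*Proof.* Use (4.12) with $c=0$ and $t=T$. Insert the hypothesis and absorb $[\Delta v]_T$ pathwise. Taking expectations gives $\langle\|\Delta v\|^2\rangle=O(H^2\sigma^2)$, which is $o(\rho)$ by Lemma 3.1. The remaining bounds follow from the hypothesis, (4.11), (4.5) and
$$
\big||r|_n-|p|_n\big|\le L\|\Delta v\|_n+L\|\Delta z\|_n .
$$
This inequality also verifies the hypothesis when $\mathcal L=O(\rho)$. Applying the lemma to $p=0$ shows that $\mathcal L_*=O(\rho)$. ∎

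For these solvers $\langle\|\hat u-\bar u_n\|^2\rangle\to0$. Consequently, $\theta_\pm\to1$ is equivalent to $\langle\|\hat u-u_\pm\|^2\rangle\to0$.

### 4.3 Decomposition of the Loss

*Proof of Theorem 3.2.* Write $d_n=d(\hat u_n)$. Since $f'$ and $f''$ are bounded, we have pointwise in space
$$
|f(\hat u_n+\Delta z)-f(\hat u_n)-\kappa_n\Delta z|
\le C\big(\min\{1,|\hat u_n-\bar u_n|\}+|\Delta z|\big)|\Delta z| .
$$
The squared $L^2$ norm of the right side is at most $Cd_n\|\Delta z\|_{L^4}^2+C\|\Delta z\|_{L^4}^4$. By Lemmas 3.1 and 4.2, its average is $O(\sigma\rho+\rho^2)=o(\rho)$. The contribution of $\Delta v$ is also $o(\rho)$. Therefore
$$
\mathcal L=\langle|p-\kappa_n\Delta z|_n^2\rangle+o(\rho).
$$

Now $p-\kappa_n\Delta z=b-\kappa_n(\Delta z-\hat p)$. On $I_n$, the steering $b$ is a $\mathcal G_n$-measurable element of $\mathcal P$, while $\Pi\,\mathbb E[\Delta z-\hat p\mid\mathcal G_n]=0$. The cross term vanishes in expectation. Since $\kappa_n$ is $\mathcal F_{t_n}$-measurable, Lemma 3.1 gives
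$$
\mathcal L=\langle|b|_n^2\rangle+\langle\kappa_n^2\rho_n\rangle+o(\rho)
=\langle|b|_n^2\rangle+\rho\langle\kappa_n^2\rangle+o(\rho).
$$

It remains to show that $\theta_\circ\to0$. The spatial mean satisfies
$$
\hat a_{n+1}=\hat a_n+Hf(\hat a_n)+H\ell_n+\sigma\big(W_0(t_{n+1})-W_0(t_n)\big),
\qquad |\ell_n|\le C(d_n^2+|p|_n).
$$
By Lemma 4.2, $\langle|\ell_n|\rangle=o(\sigma)$. Put $X_n=(\hat a_n-u_\circ)/\sigma$.

Fix a smooth cutoff $\vartheta$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $R\ge1$, define a bounded function $\varphi$ by
$$
\varphi'(x)=\frac{x\,\vartheta(x/R)}{2/\kappa_\circ+x^2},\qquad
\mathcal A\varphi=\kappa_\circ x\varphi'+\tfrac12\varphi'' .
$$
Direct differentiation gives $\mathcal A\varphi\ge\kappa_\circ/4$ for $|x|\le R$. For $R<|x|\le2R$ we have $\mathcal A\varphi\ge-C$, with $C$ independent of $R$. Elsewhere $\mathcal A\varphi=0$.

Remove the term $H\ell_n$ by the Lipschitz continuity of $\varphi$, and apply Taylor's formula to what remains. This gives
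$$
\big|\mathbb E[\varphi(X_{n+1})-\varphi(X_n)-H\mathcal A\varphi(X_n)]\big|
\le C_RH\,\mathbb E\big[\sigma+|\ell_n|/\sigma+H+Hd_n^2/\sigma^2\big].
$$
Summing over $n$ and using $T\to\infty$ shows that $\langle\mathcal A\varphi(X_n)\rangle\to0$.

For small $\sigma$, each of the events $\{R<|X_n|\le2R\}$ and $\{\bar u_n=u_\circ,\ |X_n|>R\}$ implies $d_n>R\sigma$. By Chebyshev's inequality, each has average probability at most $C/R^2$. Hence $\limsup\theta_\circ\le C/R^2$. Let $R\to\infty$. ∎

### 4.4 Stability of the Correct Phase

The next lemma is deterministic and uniform in $K$. It concerns solutions of $\dot y=-\nabla U(y)+g$ with $y(0)=u_+$, and $a$ denotes the mean of $y$.

**Lemma 4.3 (Trapping and return).** *Let $0<B'<B_+$. There are $a_*\in(u_\circ,u_+)$, $c\in(0,c_*]$ and $T_1>0$ such that the following holds whenever $[g]_s^2\le4B'$ for all $s\in[t',t]$.*

1. *If $t'=0$, or if $a\ge a_*$ on a subinterval of $[t',t]$ of length $T_1$, then $a(t)\ge a_*$.*
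2. *For each $B>B_-$ there are $T_2,\varepsilon>0$ and a scalar function $h\in C_c^\infty(0,T_2)$ with $\int h^2<4B$, all independent of $g,t',t$, with this property. If $[s,s+T_2]\subset[t',t]$ and $\|g(s+\cdot)-h\|_{L^2(0,T_2)}\le\varepsilon$, then $a(t)\ge a_*$.*

*Proof.* Choose $\alpha\in(0,1)$ and $a_*\in(u_\circ,u_+)$ such that $B'/(1-\alpha)+\alpha<\Phi(a_*)$. By (4.2), $\alpha\|\nabla U\|^2\ge cU$ on $\{a\ge a_*\}$ for some $c\in(0,c_*]$. By (4.6), $U(y)\le C_1$ on $[t',t]$.

As long as $a\ge a_*$ on $[s,s']\subset[t',t]$, inequality (4.4) gives
$$
\Phi(a(s'))\le U(y(s'))\le e^{-c(s'-s)}U(y(s))+\frac{B'}{1-\alpha}.
$$
Choose $T_1$ with $C_1e^{-cT_1}\le\alpha$. The right side is less than $\Phi(a_*)$ if $s'-s\ge T_1$, and also if $s=0$. Thus $a$ cannot subsequently reach $a_*$. This proves part 1.

For part 2, choose $C_2>|u_-|$ such that $U\le C_1$ implies $|a|\le C_2$. Consider the scalar equation $\dot a=f(a)+h_0$ started at $-C_2$, and steer it as follows:

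- Let it relax toward $u_-$, and push it slightly past $u_-$.
- Follow $\dot a=-f(a)$ until it is close to $u_\circ$.
- Push it slightly past $u_\circ$, and let it relax toward $u_+$.

The two pushes contribute arbitrarily little to $\int h_0^2$. The climb contributes $4\int f(a)^2\,\mathrm dt\le4B_-$. After smoothing, we obtain $T_3$ and $h_0\in C_c^\infty(0,T_3)$ such that $\int h_0^2<4B$ and $a>(a_*+u_+)/2$ on $[T_3-T_1,T_3]$. By scalar comparison, the same bound holds for every larger initial value.

Let $h$ be $h_0$ delayed by a waiting time $T_4$, and set $T_2=T_3+T_4$. Suppose first that $g(s+\cdot)=h$. During the wait, $U$ does not increase and $\|w\|$ decays at rate $\lambda_1-L$. Afterward, $y$ stays within $e^{LT_3}\|w(s+T_4)\|$ of a scalar solution. For large $T_4$, its mean therefore exceeds $a_*$ by a fixed margin during the last $T_1$ units of time.

By Grönwall's inequality, this remains true for $g$ within a small distance $\varepsilon$ of $h$. Part 1 completes the proof. ∎

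**Proposition 4.4 (Phase criterion).** *Let $B_-<B<B_+$ and $\tau=e^{2B/\sigma^2}$. There are $c\in(0,c_*]$, $m\ge1$ and $\varepsilon_1>0$ with the following property. If $\hat u$ satisfies (2.3), $\langle\|\xi\|^2\rangle\to0$, and*
$$
\frac1T\int_0^T\mathbb P\Big(\sup_{(t-\tau)_+\le s\le t}[\xi]_s>\varepsilon_1\Big)\,\mathrm dt\to0, \tag{4.13}
$$
*then $\langle\|\hat u-u_+\|^2\rangle\to0$.*

*Proof.* Fix $B<B''<B'<B_+$, and take $a_*,c,T_2,h,\varepsilon$ from Lemma 4.3. We will choose $m$ large and then $\varepsilon_1$ small. Fix $t$, and let $\Omega_t$ be the event that the supremum in (4.13) is at most $\varepsilon_1$. All probability estimates below are uniform in $t$.

For large $m$, (4.7) and a union bound show that $(m+L)^2[\zeta]_s^2\le4B''$ throughout $[(t-\tau)_+,t]$, with probability $1-o(1)$. On $\Omega_t$ this implies $[g]_s^2\le4B'$ throughout the window, provided $\varepsilon_1$ is small. If $t\le\tau$, Lemma 4.3(1) gives $a(t)\ge a_*$.

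If $t>\tau$, place $\lfloor\tau/T_2\rfloor$ consecutive intervals $[s_j,s_j+T_2]$ in the window. Let $\zeta^j$ be the process $\zeta$ restarted from zero at $s_j$, and set
$$
A_j=\{\|m\zeta^j(s_j+\cdot)-h\|_{L^2(0,T_2)}\le\varepsilon/8\}.
$$
These events are independent. Adding the drift $(h+\dot h/m)/\sigma$ to $W_0$ shifts $m\zeta^j$ by $h$, and the corresponding centered ball has probability tending to one. The Cameron–Martin formula and Jensen's inequality on that symmetric ball give
$$
\mathbb P(A_j)\ge\tfrac12\exp\Big(-\frac1{2\sigma^2}\int(h+\dot h/m)^2\Big).
$$
For large $m$, the integral is less than $4B$. Hence $\tau\,\mathbb P(A_j)\to\infty$, and some $A_j$ occurs with probability $1-o(1)$.

Take the last such $j$. The event that a given index is the last success is independent of $\zeta(s_j)$, and $\mathbb E\|\zeta(s_j)\|^2\le C\sigma^2$. Thus $\|m\zeta-h\|_{L^2}\le\varepsilon/4$ on the selected interval, with probability $1-o(1)$. On $\Omega_t$, (4.3) then gives, on that interval,
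$$
\|g-h\|_{L^2}\le\frac\varepsilon4+\frac Lm\big(\|h\|_{L^2}+\varepsilon\big)+(m+L)e^{cT_2/2}\varepsilon_1\le\varepsilon
$$
for large $m$ and small $\varepsilon_1$. Lemma 4.3(2) yields $a(t)\ge a_*$.

We have shown that $\langle\mathbf 1_{a<a_*}\rangle\to0$. Moreover, $\langle\|\hat u-y\|^2\rangle\to0$, and $\langle d(\hat u)^2\rangle\to0$ by (4.5). Since $a_*>u_\circ$, the zero nearest to $\hat u$ is $u_+$ with average probability tending to one. The conclusion follows. ∎

Taking $r=0$ gives $\langle\|u_K-u_+\|^2\rangle\to0$ for any choice of $K$ along the sequence. For fixed $\sigma$ and $T$, the Galerkin solutions converge to $u$ in mean square, because $f$ is globally Lipschitz. Therefore
$$
\langle\|u-u_+\|^2\rangle\to0 . \tag{4.14}
$$

**Lemma 4.5 (The correct phase implies accuracy).** *A solver with $\mathcal L=O(\rho)$ and $\langle\|\hat u-u_+\|^2\rangle\to0$ is accurate.*

*Proof.* The first requirement of accuracy follows from (4.14). For the second, take $m=1$ and set $x=\hat u-\xi-u_K$. Then $x(0)=0$ and
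$$
\dot x=-\Lambda x+P_K\big(V(x+\xi)\big)+\xi,
$$
where the difference quotient $V$ of $f$ satisfies
$$
|V|\le L,\qquad \|V-\kappa_+\|\le C(\|\hat u-u_+\|+\|u_K-u_+\|).
$$
Let $\mathcal B$ be the set of times at which $\|V-\kappa_+\|>\varepsilon$. For fixed $\varepsilon$, we have $\mathbb E|\mathcal B|=o(T)$.

Sobolev's inequality gives $\|x\|_{L^4}^2\le C(\|x\|^2+(x,\Lambda x))$. For small $\varepsilon$, the energy estimate therefore yields
$$
\frac{\mathrm d}{\mathrm dt}\|x\|\le\Big(\frac{\kappa_+}2+2L\mathbf 1_{\mathcal B}\Big)\|x\|+C\|\xi\| .
$$
Let $\mathcal T$ consist of the times $t$ such that $|\mathcal B\cap[s,t]|\le|\kappa_+|(t-s)/(8L)$ for all $s<t$. By the Hardy–Littlewood maximal inequality, its complement has measure at most $C|\mathcal B|$. For $t\in\mathcal T$,
$$
\|x(t)\|\le C\int_0^te^{-|\kappa_+|(t-s)/4}\|\xi(s)\|\,\mathrm ds .
$$
Young's inequality and Lemma 4.2 give $\langle\mathbf 1_{\mathcal T}\|\hat u-u_K\|^2\rangle=O(\rho)$. ∎

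*Proof of Theorem 3.5.* Replacing the output $p$ by zero on $I_n$ changes $\Delta v$ by exactly $H|p|_n$ in the norm $\|\cdot\|_n$. Both $p$ and $\Delta v$ are determined by the inputs. Gaussian conditioning gives
$$
Z_n^2:=\mathbb E\big[\|\Delta z\|_n^2\mid\mathcal G_n\big]\le\|\Gamma\|_n^2+C\rho .
$$
The conditional root-mean-square residual is at least $|p|_n-L\|\Delta v\|_n-LZ_n$. With output zero, it is at most $L(\|\Delta v\|_n+H|p|_n+Z_n)$. A detached solver therefore satisfies
$$
|p|_n\le C\big(\|\Delta v\|_n+\|\Gamma\|_n+\sqrt\rho\big).
$$
Exponential Euler satisfies this bound trivially, and Lemma 4.2 applies to both.

For $c>0$, equations (4.11) and (4.12) now give
$$
[\xi]_t\le C\big([\Gamma]_t+[\Delta z]_t+\sqrt\rho+H+H[\zeta]_t\big).
$$
The right side is negligible, so a union bound verifies (4.13). Proposition 4.4 and Lemma 4.5 complete the proof. ∎

### 4.5 The Cost of Changing Phase

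Set $I=4B_+/\gamma_M$. The next two lemmas show that, when $\beta\to0$, this is the total loss needed to move from $u_+$ to $u_-$.

**Lemma 4.6 (Lower bound).** *If $\beta\to0$, $\rho T\to\Theta\in(0,\infty)$ and $\mathcal L=O(\rho)$, then*
$$
T\langle|b|_n^2\rangle\ge\theta_-I-o(1).
$$

*Proof.* Let $X=H\sum_n|b|_n^2$. By (3.1), $\mathbb EX=O(1)$. Fix $B'<B_+$ and $m$, and take $a_*$ and $c$ from Lemma 4.3.

The hypotheses imply $\sigma^2\log T\to0$. The Gaussian bounds and a union bound therefore show that
$$
\sup_{t\le T}\big([\zeta]_t+[\Gamma]_t+[\Delta z]_t\big)\to0
$$
in probability. Since $[\mathsf p]_t\le\sqrt X+C[\Gamma]_t$ at grid times, (4.12) gives the same conclusion for $\sup_t[\Delta v]_t$.

Write $r=b+\kappa_n\hat p-\Delta F(\hat u)$. Equation (4.3) and parts 1 and 2 of Lemma 4.1 yield
$$
\sup_{t\le T}[g]_t\le(1+L/m)\sqrt{\gamma_MX}+o_{\mathbb P}(1).
$$
Because $\langle\|y-\bar u_n\|^2\rangle\to0$, the mean of $y$ falls below $a_*$ at some time with probability at least $\theta_--o(1)$. On that event, Lemma 4.3(1) forces $\sup_t[g]_t^2>4B'$. Hence
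$$
\mathbb EX\ge\theta_-\,\frac{4B'}{\gamma_M(1+L/m)^2}-o(1).
$$
Let $m\to\infty$ and $B'\uparrow B_+$. ∎

**Lemma 4.7 (A steering solver).** *Let $u_*\in\{u_-,u_+\}$ and $\kappa_*=f'(u_*)$. Let $\psi$ be Lipschitz, and suppose that $\tilde f=f+\psi$ satisfies*
$$
(a-u_*)\tilde f(a)\le-c_0(a-u_*)^2
$$
*for some $c_0>0$. Normalize $\Phi_\psi(u_*)=0$, and suppose that $\psi=0$ on $\{\Phi_\psi\le B\}$ for some $B>\limsup\beta$. Let $\bar a$ solve $\dot{\bar a}=\tilde f(\bar a)$ with $\bar a(0)=u_+$. If $\liminf\rho T>0$, then*
$$
\mathcal L_*\le\kappa_*^2\rho+\frac1{\gamma_MT}\int_0^\infty\psi(\bar a)^2\,\mathrm dt+o(\rho).
$$

*Proof.* Consider the solver
$$
p(t_n+s)=\kappa_*\hat p(t_n+s)+\psi(\hat a_n)\,p_*(s/H). \tag{4.15}
$$
Appendix A.2 shows that $\mathcal L_*$ is at most its loss. We use the gradient form of Section 4.1 with this $\psi$, and set $D=\|\hat u-u_*\|$.

*Step 1: stability.* We have
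$$
r-\psi(\hat a)=\kappa_*\hat p+\psi(\hat a_n)(p_*-1)-\Delta\big(F(\hat u)+\psi(\hat a)\big).
$$
The middle term integrates to zero on every interval. It is therefore the derivative of a scalar function that vanishes on the grid and is bounded by $CH|\psi(\hat a_n)|$. Also,
$$
|\psi(\hat a_n)|\le C(D+\|\Delta\hat u\|),\qquad \|F(\hat u)\|\le LD,\qquad |\hat p|_n\le\|\Gamma\|_n .
$$
Lemma 4.1 and (4.10) give, at grid times,
$$
[\xi]_t+|(\xi(t),1)|\le C\big([\Gamma]_t+[\Delta z]_t+H[D]_t\big). \tag{4.16}
$$
For the mean $(\xi(t),1)$, we used Cauchy–Schwarz in the constant mode in place of (4.1).

By (4.2), $\|y-u_*\|^2\le CU(y)\le C\|\nabla U(y)\|^2$ for all $y$. Given $\alpha\in(0,1)$, choose an admissible $c>0$ with $\alpha\|\nabla U\|^2\ge2cU$. Then (4.4) gives
$$
U(y(t))+c\int_0^te^{-c(t-s)}U(y(s))\,\mathrm ds\le Ce^{-ct}+\frac{[g]_t^2}{4(1-\alpha)} . \tag{4.17}
$$
Thus $[D]_t\le C(e^{-ct/2}+[\zeta]_t+[\xi]_t)$. Inserting (4.16) and absorbing, we obtain
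$$
[D]_t\le C\big(e^{-ct/2}+[\zeta]_t+[\Gamma]_t+[\Delta z]_t\big).
$$
It follows that the left side of (4.16) is negligible and tends to zero in every moment, uniformly in time. By (4.17), every moment of $\hat a_n$ is uniformly bounded. Finally, $\mathbb E[D]_t^2\le C(e^{-ct}+\sigma^2)$ and $T\to\infty$, so $\langle D^2\rangle\to0$.

*Step 2: the steering cost.* Choose $\limsup\beta<B_1<B_2<B$. There is a fixed $\varepsilon>0$ such that $\psi(\hat a_n)\ne0$ implies
$$
U(y(t_n))>B_2\qquad\text{or}\qquad |(\zeta(t_n)+\xi(t_n),1)|>\varepsilon .
$$
The mean of $\zeta$ has variance at most $\sigma^2/(2m)$. Choose $\alpha$ small, and then $T_0$ and $m$ large. Equations (4.17), (4.3) and (4.7) give
$$
\mathbb P(\psi(\hat a_n)\ne0)\le e^{-2B_1/\sigma^2}\qquad(t_n\ge T_0).
$$
Since $\rho=e^{-2\beta/\sigma^2}$, Hölder's inequality and the moment bounds yield $\mathbb E\psi(\hat a_n)^2=o(\rho)$, uniformly for $t_n\ge T_0$.

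On $[0,T_0]$, Grönwall's inequality gives $\|y-\bar a\|\le C[g]_{T_0}$. Hence $\mathbb E|\hat a_n-\bar a(t_n)|^2\to0$ uniformly there. Combining the two time ranges,
$$
\langle\psi(\hat a_n)^2\rangle\le\frac1T\int_0^\infty\psi(\bar a)^2\,\mathrm dt+o(\rho).
$$

*Step 3: the loss.* The last bound gives $\langle|p|_n^2\rangle=O(\rho)$, so Lemma 4.2 and Theorem 3.2 apply. By Step 1, the fraction of time spent nearest to $u_*$ tends to one. The Gaussian estimate $\mathbb E|\hat p|_n^4\le C\rho^2$ then gives $\langle|(\kappa_n-\kappa_*)\hat p|_n^2\rangle=o(\rho)$. By equality in (4.8),
$$
\langle|b|_n^2\rangle=\gamma_M^{-1}\langle\psi(\hat a_n)^2\rangle+o(\rho).
$$
Substitution into (3.1) proves the lemma. ∎

We apply the lemma twice, assuming $\liminf\rho T>0$.

For $u_*=u_+$, fix $a'\in(u_\circ,u_+)$. Let $\tilde f=f$ on $[a',\infty)$, and continue it with slope $-1$ to the left. Then $\bar a\equiv u_+$, and
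$$
\mathcal L_*\le\kappa_+^2\rho+o(\rho)\qquad\text{if }\beta\to0. \tag{4.18}
$$

For $u_*=u_-$ and small $\varepsilon>0$, let $a_\varepsilon$ be the largest point below $u_\circ$ at which $f=-\varepsilon$. Set $\tilde f=f$ to its left and $\tilde f=-\max\{|f|,\varepsilon\}$ to its right. We may take $B=\Phi_\psi(a_\varepsilon)$, which tends to $B_-$ as $\varepsilon\to0$. Moreover,
$$
\int_0^\infty\psi(\bar a)^2\,\mathrm dt=\int_{a_\varepsilon}^{u_+}\frac{\psi^2}{|\tilde f|}\,\mathrm da
\le4\int_{a_\varepsilon}^{u_+}\max\{|f|,\varepsilon\}\,\mathrm da\longrightarrow4B_+ .
$$
Therefore
$$
\mathcal L_*\le\kappa_-^2\rho+I/T+o(\rho)\qquad\text{if }\limsup\beta<B_- . \tag{4.19}
$$

### 4.6 Proofs of the Threshold Theorems

For a rollout-trained solver, Fubini's theorem and Lemma 4.2 give
$$
\frac1T\int_0^T\mathbb E\sup_{(t-\tau)_+\le s\le t}[\xi]_s^2\,\mathrm dt
\le\min\{T,\tau+1/c\}\,\langle\|\xi\|^2\rangle\le C\rho\min\{T,\tau\}.
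$$
By Markov's inequality, Proposition 4.4 and Lemma 4.5, the solver is accurate whenever
$$
\rho\min\{T,e^{2B/\sigma^2}\}\to0\quad\text{for some }B\in(B_-,B_+). \tag{4.20}
$$

*Proof of Theorem 3.4.* For part 1, choose $B_-<B<\min\{B_+,\liminf\beta\}$. Then (4.20) holds.

For part 2, (4.19) gives $\mathcal L\le(\kappa_-^2+o(1))\rho$. By (3.1) and $\kappa_+^2>\kappa_-^2$, this forces $\theta_-\to1$ and $\mathcal L/\rho\to\kappa_-^2$.

Finally, consider an accurate solver along any subsequence on which $\mathcal L/\rho$ is bounded. It has $\theta_+\to1$ by (4.14). Equation (3.1) gives $\liminf\mathcal L/\rho\ge\kappa_+^2$. ∎

*Proof of Theorem 3.3.* By Lemmas 4.2 and 4.5, it suffices to show that $\theta_+\to1$ in part 1 and $\theta_-\to1$ in part 2. We may pass to a subsequence on which $\rho T\to\Theta\in[0,\infty]$. The case $\Theta=0$ follows from (4.20), and the case $\Theta=\infty$ from Theorem 3.4.

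Suppose that $0<\Theta<\infty$. Since $I=(\kappa_+^2-\kappa_-^2)\Theta_c$, Theorem 3.2 and Lemma 4.6 give
$$
T\mathcal L\ge\kappa_+^2\Theta+\theta_-(\kappa_+^2-\kappa_-^2)(\Theta_c-\Theta)-o(1).
$$
Equations (4.18) and (4.19) give
$$
T\mathcal L\le\kappa_+^2\Theta+(\kappa_+^2-\kappa_-^2)\min\{0,\Theta_c-\Theta\}+o(1).
$$
Thus $\theta_-\to0$ if $\Theta<\Theta_c$, and $\theta_-\to1$ if $\Theta>\Theta_c$. Since $\theta_\circ\to0$, both claims follow. ∎

## 5 Example: The Asymmetric Allen–Cahn Equation

Up to an affine change of variable and a positive factor, every asymmetric bistable cubic has the form
$$
f(a)=(1-a^2)(a+\delta),\qquad 0<\delta<1 .
$$
Modify it outside $[-2,2]$ so that it is smooth, has no further zeros, and is eventually linear with negative slope. Take $\nu>L/\pi^2$. Then $u_\pm=\pm1$ and
$$
\kappa_\pm=-2(1\pm\delta),\qquad B_\pm=\frac{(1\pm\delta)^3(3\mp\delta)}{12},
$$
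so Assumption A holds for every $\delta$.

Consider $M=2$, fixed $K$ and $Q$, and the exact endpoint and integral features of [1]. As $H\to0$, each rescaled innovation converges to a Brownian motion. Its conditional mean given the two features is a parabola vanishing at zero [19], which belongs to $\mathcal P$. The conditional variance of its integral up to time $s$ is $s^3(1-s)^3/3$, and the contribution of $z_n$ to the floor is $O(\sigma^2H^2)$. Writing $\operatorname{Tr}Q_K=\sum_{k\le K}q_k$, we obtain
$$
\rho\sim\frac{\sigma^2H\operatorname{Tr}Q_K}{420},\qquad
\frac{\Theta_c}\rho\sim\frac{35(1+\delta)^3(3-\delta)}{48\,\delta\,\sigma^2H\operatorname{Tr}Q_K}.
$$
When $H$ is a power of $\sigma$, the critical horizon is therefore polynomial in $1/\sigma$.

On horizons with $\rho T\to\infty$, the critical step is $H=\exp(-(2B_-+o(1))/\sigma^2)$. For white noise with $K\ge H^{-1/2}$, we have instead $\rho\asymp\sigma^2\sqrt H$, and the critical step is $H=\exp(-(4B_-+o(1))/\sigma^2)$.

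## 6 Discussions and Conclusions

**What does rollout training optimize?** By (3.1), it minimizes a steering cost together with a cost for occupying states where the noise is hard to represent. On short horizons, the steering cost keeps the solver accurate. On long horizons, the occupation cost selects the flatter well, unless the floor is exponentially small. Additional linear features or a higher fixed decoder degree change the constants but do not remove the transition.

**Why does detaching help?** A detached solver gains nothing from the effect of its output on later inputs. Its corrections stay comparable to the increments within one step, and these are too small to reverse the order of the two barriers.

**What remains open?** The theorems describe near-minimizers and fixed points of population objectives. They do not assert that a particular optimizer reaches them. They do not cover equality at either threshold, or $\rho T$ of order one when $\beta$ has a limit in $(0,B_-)$. They are consistent with the fixed-horizon estimates of [1], whose benchmarks lie outside Assumption A. Removing the condition $L<\lambda_1$ would require treating spatially nonconstant transition states.

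## Appendix A: Additional Mathematical Details

### A.1 Proof of Lemma 3.1

The $k$-th mode of $\Delta z(t)$ has variance at most $\sigma^2q_k\min\{H,1/\lambda_k\}$. Let $k_H$ be the largest index with $\lambda_kH\le1$. If $K>k_H$, monotonicity of $q_k$ gives
$$
\sum_{k>k_H}\frac{q_k}{\lambda_k}\le\frac{2(k_H+1)q_{k_H}}{\lambda_{k_H+1}}\le2HS .
$$
In all cases, $\mathbb E\|\Delta z(t)\|^2\le3\sigma^2HS$. Since $|e_k|^2\le2$, Gaussianity also gives $\mathbb E\|\Delta z(t)\|_{L^4}^4\le C(\sigma^2HS)^2$.

On $I_n$,
$$
\Delta z-\hat p=(\mathrm{Id}-\Pi)(E_\cdot-\mathrm{Id})z_n+\big(Y_n-\Pi\,\mathbb E[Y_n\mid\chi_n]\big).
$$
The second term is centered and independent of $\mathcal F_{t_n}$, and its law does not depend on $n$. The projection $\Pi$ acts mode by mode. Therefore
$$
\rho_n=\rho_0+\sum_{k=1}^K\omega_k\,(z_n,e_k)^2,\qquad 0\le\omega_k\le\min\{1,\lambda_kH\}^2,
$$
where $\rho_0$ is deterministic. It follows that $\mathbb E\rho_n$ increases to a limit $\rho$, and that $\rho-\mathbb E\rho_n\le e^{-2\lambda_1t_n}\rho$.

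Optimality of $\hat p$ gives $\rho\le3\sigma^2HS$. Conversely, $\rho_0$ is at least the mean squared distance from $Y_0$ to $\mathcal P$ in the norm $|\cdot|_0$. By scaling, mode $k$ contributes $\sigma^2q_kH$ times a continuous function of $\lambda_kH$. This function is positive, because an OU path is almost surely not a polynomial. Its minimum on $[0,1]$ gives $\rho\ge C^{-1}\sigma^2HS$.

Finally, $S\ge q_k(\min\{k,k_H\}+1)$ for $k\le K$. Hence
$$
\omega_k\,\mathbb E(z_n,e_k)^2\le\sigma^2q_kH\min\{1,\lambda_kH\}\le C\sqrt H\,\rho .
$$
The modes are independent and Gaussian, so $\operatorname{Var}\rho_n\le C\sqrt H\,\rho^2$. This proves the concentration estimate. The last assertion follows from $1\le S\le CH^{-1/2}$. ∎

### A.2 Approximation of the Steering Solver by Tanh Networks

Fix one problem in the sequence. Each output coefficient of (4.15) is a finite sum of scalar Lipschitz functions of linear forms in the inputs. Make each scalar function constant to the left of $-R$ and to the right of $R$. The result can be approximated uniformly on $\mathbb R$, to within $1/R$, by a constant plus a finite sum of shifted and rescaled tanh functions.

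This gives networks with one hidden layer that converge locally uniformly to (4.15) and obey a common linear growth bound. Further hidden layers can approximate the identity on the bounded range of the first layer, so the same holds at any fixed depth.

Since $N$ and $K$ are finite, the rollouts and residuals converge pathwise as $R\to\infty$. They are bounded by a constant multiple of $1+\sup_{t\le T}\|z(t)\|$. By dominated convergence, their losses converge to the loss of (4.15). That loss is therefore at least $\mathcal L_*$. ∎
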